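\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{How small can an inhomogeneous perturbation of a random walk in the quarter plane be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ergodic nearest-neighbor random walks in the quarter plane that have irreducible interior steps with non-zero drift and that can leave both axes. A perturbed walk, whose rates may depend on the state, is called solvable if its stationary distribution is a finite sum of geometric terms, terms supported on an axis included. We show that a walk can be made solvable by an arbitrarily small change of its rates, measured in the supremum norm, if and only if the domain of convergence of its stationary generating function is a bidisc. This condition can be checked directly from the rates.

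More is obtained for matched walks, in which the rates of the transitions entering each part of the state space are translation invariant. For these we give an exact formula for the distance to the solvable walks when only rates along the axes may change. If the walk is also symmetric, then either this distance is zero or it is attained by a homogeneous product-form walk. For matched walks the bidisc condition also decides whether the explicit error bound of Bai and Goseling can be made arbitrarily small. In their example with joint departures the condition holds precisely when the boundary service rate is at most half the interior one. This is where their numerical comparison changes sign.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $R$ be a continuous-time random walk on $S=\{0,1,2,\dots\}^2$ whose rates are translation invariant in the interior and on each axis. Its stationary distribution $\pi$ is rarely explicit. One way to estimate a performance measure $\mathcal F=\sum_n\pi(n)F(n)$ is to pass to a perturbed walk $\bar R$ with stationary distribution
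\begin{equation}
\label{eq:sum}
\bar\pi(n_1,n_2)=\sum_{k=1}^K c_k\rho_k^{n_1}\sigma_k^{n_2}.
\end{equation}
We call such a walk solvable. The Markov reward approach~\cite{vandijk} then bounds the difference between $\mathcal F$ and $\bar{\mathcal F}=\sum_n\bar\pi(n)F(n)$ in terms of the difference between the rates.

Bai and Goseling~\cite{BG} enlarged the supply of solvable walks by letting the rates along the axes depend on the state. The terms in~\eqref{eq:sum} can then be placed freely on the curve defined by the interior balance equation. Their aim was to bring the rates of $\bar R$ closer to those of $R$, and their experiments gave a mixed picture. They considered two queues with joint departures at rate $\mu$ and single departures at rate $\mu^*$. A sum of two terms improved on the product form for $\mu^*<\mu/2$ and did worse for $\mu^*>\mu/2$. The best choice of terms was left open.

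We ask how close the rates of a solvable walk can be to those of $R$ when the number of terms is unrestricted. Closeness is measured by the largest change in any single rate. One might expect that enough terms always make this change small. It turns out that this is true for some walks and false for others, and that the threshold $\mu/2$ is a property of the model, whichever terms are used.

Earlier descriptions of solvable walks concern homogeneous rates. Product forms are characterized in~\cite{LM}, and in~\cite{DM} for reflected Brownian motion. Chen, Boucherie and Goseling~\cite{CBG1,CBG2} show that the terms of a finite sum must be pairwise coupled and give an algorithm to detect such sums. Adan and Dimitriou~\cite{AD} study a class with three terms, and the compensation approach~\cite{AWZ} produces infinite sums. Homogeneous solvable walks serve as perturbations in~\cite{GBO,CBG2}. To our knowledge, it has not been determined which walks are limits of solvable ones. The answer involves the convergence domain of $\pi$, which was found by Kobayashi and Miyazawa~\cite{KM1,KM2}, building on~\cite{M09}.

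All results below are for ergodic nearest-neighbor walks that have irreducible interior steps with non-zero drift and that can leave both axes. Some of them require $R$ to be \emph{matched}, a condition on the rates out of the boundary that is stated in~\eqref{eq:matched}. It is the standing assumption of~\cite{CBG2}, and without it the construction of~\cite{BG} changes some rate by a fixed amount. Our contributions are the following.

\begin{itemize}
\item The walk $R$ is a uniform limit of solvable walks if and only if the domain of convergence of $\sum_n\pi(n)x^{n_1}y^{n_2}$ is a bidisc (Theorem~\ref{thm:main}). If it is, only rates within distance one of the axes need to change. If it is not, small changes do not suffice even when they are allowed at every state. Terms with $\rho_k=0$ or $\sigma_k=0$ are permitted here, but they are not needed for matched walks.

\item For matched walks we give an exact formula for the distance to the solvable walks under perturbation along the axes (Theorem~\ref{thm:distance}). For symmetric matched walks, inhomogeneous rates either make the perturbation arbitrarily small or do not improve on a single product form (Corollary~\ref{cor:symmetric}).

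\item For matched walks, the explicit error bound of~\cite[Theorem~4.2]{BG}, with fixed positive bounds on the bias terms, has infimum zero if and only if the bidisc condition holds (Theorem~\ref{thm:error}). For joint departures the condition reads $\mu^*\le\mu/2$ (Theorem~\ref{thm:joint}).
\end{itemize}

Section~\ref{sec:model} describes the model. Small perturbations are constructed in Section~\ref{sec:construction}, and lower bounds on the perturbation are proved in Section~\ref{sec:lower}. Section~\ref{sec:error} treats the error bound and Section~\ref{sec:example} the walk with joint departures. Section~\ref{sec:discussion} discusses what remains open.

\section{Model and problem formulation}
\label{sec:model}

We use the notation of~\cite{BG}. The state space is divided into the horizontal axis $S_1$, the vertical axis $S_2$, the origin $S_3$ and the interior $S_4$. On these four sets a non-zero step $s=(i,j)\in\{-1,0,1\}^2$ has rate $h_s$, $v_s$, $r_s$ and $q_s$, respectively. Steps that leave $S$ have rate zero. Put $\gamma=\sum_sq_s$ and $m=(m_1,m_2)=\sum_s q_s s$, and define the drifts $m^h,m^v,m^r$ in the same way. Throughout the paper we assume the following.
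\begin{itemize}
\item[(A1)] The walk on $\mathbb Z^2$ with rates $q_s$ is irreducible, and $m\ne0$.
\item[(A2)] Both axes can be left: $m^h_2>0$ and $m^v_1>0$.
\item[(A3)] $R$ is irreducible and positive recurrent.
\end{itemize}
An irreducible walk satisfying (A1) and (A2) is positive recurrent if and only if $\min(m_1,m_2)<0$ and
\begin{align}
m_2<0\ &\Longrightarrow\ m_1m^h_2-m_2m^h_1<0, \label{eq:drifth}\\
m_1<0\ &\Longrightarrow\ m_2m^v_1-m_1m^v_2<0. \label{eq:driftv}
\end{align}
This is the criterion of~\cite{FMM} as stated in~\cite[Lemma~1]{KM1}, applied to the uniformized chain. We call $R$ \emph{matched} if, for all $i,j$,
\begin{equation}
\label{eq:matched}
h_{i,1}=q_{i,1},\quad v_{1,j}=q_{1,j},\quad r_{1,1}=q_{1,1},\quad r_{1,0}=h_{1,0},\quad r_{0,1}=v_{0,1}.
\end{equation}

Let $L$ be the generator of $R$ and write $(uL)(n)=\sum_{n'}u(n')L(n',n)$, so that $\pi L=0$. Inequalities between points of the plane are meant in both coordinates. We write $|n|=n_1+n_2$ and $U=(0,1)^2$.

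The interior balance equation for a geometric term is $Q(\rho,\sigma)=0$, where
\[
Q(\rho,\sigma)=\sum_{(i,j)}q_{i,j}\left(\rho^{-i}\sigma^{-j}-1\right).
\]
Let $\cQ$ be the zero set of $Q$ in $(0,\infty)^2$. In the coordinates $(\log\rho,\log\sigma)$, the function $Q$ is strictly convex and tends to infinity, by (A1). It vanishes at $(\rho,\sigma)=(1,1)$, where its gradient is $-m\neq0$. In these coordinates $\{Q\le0\}$ is therefore a compact, strictly convex body with smooth boundary $\cQ$.

Let $[\rho_{\min},\rho_{\max}]$ be the range of $\rho$ on $\cQ$, and let $\sigma_-(\rho)\le\sigma_+(\rho)$ be the two roots above $\rho$. Define $\sigma_{\min}$ and $\rho_\pm(\sigma)$ symmetrically. Denote the leftmost point of $\cQ$ by $(\rho_{\min},\sigma_{\rm left})$ and the lowest point by $(\rho_{\rm low},\sigma_{\min})$. The function $\sigma_-$ decreases strictly up to $\rho_{\rm low}$ and increases strictly afterwards. The two points are joined by the south-west arc
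\[
A=\{(\rho,\sigma_-(\rho)):\rho_{\min}\le\rho\le\rho_{\rm low}\}
 =\{(\rho_-(\sigma),\sigma):\sigma_{\min}\le\sigma\le\sigma_{\rm left}\}.
\]
It consists of the minimal points of $\{Q\le0\}$. Thus every point of $\{Q\le0\}$ is $\ge$ some point of $A$, and none is $<$ a point of $A$. Both partial derivatives of $Q$ are negative on $A$, except at its endpoints. Since $\min(m_1,m_2)<0$, the function $Q$ takes negative values in $U$. Hence $A\cap U\ne\emptyset$, and $\rho_{\min},\sigma_{\min}<1$.

A \emph{perturbation} $\bar R$ is any continuous-time Markov chain on $S$ with steps in $\{-1,0,1\}^2$ and bounded, possibly state-dependent, rates. If $\bar L$ is its generator, we put
\[
\|\bar R-R\|=\sup_{n\ne n'}|\bar L(n,n')-L(n,n')|.
\]
A \emph{sum of geometric terms} is a function of the form~\eqref{eq:sum} with $c_k\in\mathbb R$ and $(\rho_k,\sigma_k)\in[0,1)^2$, where $0^0=1$. We always take the points distinct and the coefficients non-zero. It is a \emph{$\cQ$-sum} if all its points lie in $\cQ\cap U$; these are the sums used in~\cite{BG}. A perturbation is \emph{solvable} if it is irreducible and has a sum of geometric terms as its stationary distribution.

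For matched $R$, an \emph{axis perturbation} changes only the rates $\bar h_{1,0}(\ell)$ from $(\ell,0)$ to $(\ell+1,0)$ for $\ell\ge0$, the rates $\bar h_{-1,0}(\ell)$ from $(\ell,0)$ to $(\ell-1,0)$ for $\ell\ge1$, and their vertical counterparts $\bar v_{0,\pm1}(\ell)$. We call it \emph{admissible} if it has a $\cQ$-sum as an invariant probability measure, $\bar h_{1,0}$ and $\bar v_{0,1}$ are constant, and
\begin{equation}
\label{eq:sign}
\bar h_{-1,0}(\ell)\ge h_{-1,0},\qquad \bar v_{0,-1}(\ell)\ge v_{0,-1},\qquad \ell\ge1.
\end{equation}
These are the walks given by the single direction inhomogeneous construction~\cite[Theorem~3.1]{BG} to which the error bound~\cite[Theorem~4.2]{BG} applies.

We address three problems.
\begin{enumerate}
\item Decide whether $\|\bar R-R\|$ can be arbitrarily small for solvable $\bar R$.
\item For matched $R$, compute
\[
\Delta(R)=\inf\{\|\bar R-R\|:\bar R\text{ is a solvable axis perturbation}\}.
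\]
\item For matched $R$, decide whether admissible perturbations give arbitrarily small error bounds.
\end{enumerate}

\section{Arbitrarily small perturbations}
\label{sec:construction}

A sum that approximates $\pi$ well need not come from a small perturbation. The change in a rate is an error in the balance equations divided by $\bar\pi$, so the error must be small relative to $\bar\pi$ along the entire axes. We achieve this by adding to $\pi$ a small multiple of a function $w$ that decays slightly more slowly than $\pi$ and almost satisfies the balance equations far from the origin. After that, $\pi$ can be replaced by a finite sum with an error that is negligible compared with $w$.

\subsection{A condition on the transition rates}

Define
\[
\kappa_H(\rho)=\frac{\sum_i\rho^{-i}q_{i,1}}{\sum_i\rho^{-i}h_{i,1}},\qquad
\kappa_V(\sigma)=\frac{\sum_j\sigma^{-j}q_{1,j}}{\sum_j\sigma^{-j}v_{1,j}},
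\]
and adjust a geometric term on the axes by putting
\[
e_{\rho,\sigma}(n)=\left(\rho^{n_1}+(\kappa_V(\sigma)-1)0^{n_1}\right)\left(\sigma^{n_2}+(\kappa_H(\rho)-1)0^{n_2}\right).
\]
This function is positive. Substitution shows that, for $n\notin\{0,1\}^2$,
\begin{equation}
\label{eq:residual}
\frac{(e_{\rho,\sigma}L)(n)}{e_{\rho,\sigma}(n)}=
\begin{cases}
Q(\rho,\sigma),& n\in S_4,\\
H(\rho,\sigma),& n\in S_1,\\
V(\rho,\sigma),& n\in S_2,
\end{cases}
\end{equation}
where
\begin{align*}
H(\rho,\sigma)&=\frac{\sigma}{\kappa_H(\rho)}\sum_i\rho^{-i}q_{i,-1}+h_{1,0}(\rho^{-1}-1)+h_{-1,0}(\rho-1)-\sum_ih_{i,1},\\
V(\rho,\sigma)&=\frac{\rho}{\kappa_V(\sigma)}\sum_j\sigma^{-j}q_{-1,j}+v_{0,1}(\sigma^{-1}-1)+v_{0,-1}(\sigma-1)-\sum_jv_{1,j}.
\end{align*}
If $R$ is matched, then $e_{\rho,\sigma}(n)=\rho^{n_1}\sigma^{n_2}$ and~\eqref{eq:residual} holds for all $n\ne0$. Put
\[
\varphi_H(\rho)=H(\rho,\sigma_-(\rho)),\qquad \varphi_V(\sigma)=V(\rho_-(\sigma),\sigma).
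\]
The next lemma uses only (A1), (A2) and $\min(m_1,m_2)<0$. It therefore stays valid when $h_{\pm1,0}$ are replaced by other non-negative constants. Its vertical version holds by symmetry.

\begin{lemma}
\label{lem:convex}
Let $\rho\in[\rho_{\min},1)$.
\begin{enumerate}[(i)]
\item If $\varphi_H(\rho)\le0$, then $\varphi_H<0$ on $(\rho,1)$. If $\varphi_H(\rho)\ge0$, then $\varphi_H>0$ on $[\rho_{\min},\rho)$.
\item Condition~\eqref{eq:drifth} holds if and only if $\varphi_H\le0$ somewhere in $[\rho_{\min},1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The product of the roots is $\sigma_-(\rho)\sigma_+(\rho)=\sum_i\rho^{-i}q_{i,1}/\sum_i\rho^{-i}q_{i,-1}$. Hence
\begin{equation}
\label{eq:vieta}
\varphi_H(\rho)=\sum_{(i,j)}h_{i,j}\left(\rho^{-i}\sigma_+(\rho)^{-j}-1\right).
\end{equation}
As $\log\sigma_+$ is strictly concave in $\log\rho$, (A2) implies that $\varphi_H$ is strictly convex in $\log\rho$. Moreover $\sigma_+(1)\ge1$, so $\varphi_H(1)\le0$. This proves (i).

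If $m_2<0$, then $\sigma_+(1)=1$ is a simple root, $\varphi_H(1)=0$ and
$\varphi_H'(1)=(m_1m_2^h-m_2m_1^h)/m_2$. By strict convexity, $\varphi_H$ takes a non-positive value to the left of $1$ exactly when this derivative is positive.

If $m_2\ge0$, then~\eqref{eq:drifth} is void and we must find such a value. For $m_2>0$ we have $\sigma_+(1)>1$, so $\varphi_H(1)<0$. For $m_2=0$ we have $m_1<0$, so $(1,1)$ is the rightmost point of $\cQ$. Then $\log\sigma_+(\rho)/|\log\rho|\to\infty$ as $\rho\uparrow1$, and~\eqref{eq:vieta} is negative for $\rho<1$ close to $1$.
\end{proof}

By the lemma we can define
\[
\rho_H=\inf\{\rho\in[\rho_{\min},1):\varphi_H(\rho)<0\},\qquad
\sigma_V=\inf\{\sigma\in[\sigma_{\min},1):\varphi_V(\sigma)<0\}.
\]
Thus $\rho_H$ is the unique zero of $\varphi_H$ in $(\rho_{\min},1)$ if there is one, and $\rho_H=\rho_{\min}$ otherwise. In both cases $\varphi_H<0$ on $(\rho_H,1)$. The condition that governs all three problems is
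\begin{equation}
\label{eq:C}
\cQ\text{ contains a point }(\rho,\sigma)\text{ with }\rho\le\rho_H\text{ and }\sigma\le\sigma_V. \tag{C}
\end{equation}

\subsection{Two terms that control the tails}

We need the following form of the classical minimality of a stationary measure among subinvariant measures.

\begin{lemma}
\label{lem:comparison}
Let $\bar R$ be an irreducible perturbation with stationary distribution $\bar\pi$. If $u>0$ and $u\bar L\le0$ outside a finite set, then there is a constant $C$ such that $\bar\pi\le Cu$ outside a finite set.
\end{lemma}
\begin{proof}
After changing finitely many values, we may assume that $u>0$ everywhere and that $u\bar L\le0$ outside a finite non-empty set $E$. The generator of the time-reversed chain maps $u/\bar\pi$ to $(u\bar L)/\bar\pi$. So $u/\bar\pi$ gives a positive supermartingale along the reversed chain stopped at $E$. That chain is irreducible and recurrent, so it hits $E$. Fatou's lemma yields $u/\bar\pi\ge\min_E u/\bar\pi>0$.
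\end{proof}

Errors in the balance equations will be carried along a tree. Let $\Lambda=\{n\in S:\min(n_1,n_2)\le1\}$. Give each $n\in\Lambda\setminus\{0\}$ a parent $p(n)$ by
\begin{gather*}
p(\ell,0)=(\ell-1,0),\qquad p(0,\ell)=(0,\ell-1),\qquad p(\ell,1)=(\ell,0)\qquad(\ell\ge1),\\
p(1,\ell)=(0,\ell)\qquad(\ell\ge2).
\end{gather*}
For summable $u$, let $Ju(n)$ be the sum of $uL$ over $n$ and all its descendants.

\begin{lemma}
\label{lem:tails}
Suppose that~\eqref{eq:C} holds and let $\varepsilon>0$. There are points $(a_1,b_1)<(a_0,b_0)<(a,b)$ in $U$ with $Q(a_0,b_0)<0$, and a linear combination $w$ of two functions $e_{\rho,\sigma}$ with $(\rho,\sigma)\in\cQ\cap U$, such that:
\begin{enumerate}[(i)]
\item $\pi(n)\le Ca_1^{n_1}b_1^{n_2}$ on $S$ for some constant $C$;
\item $w>0$ on $S_4$, and for $j=0,1$ the ratios $w(\ell,j)/a^\ell$ and $w(j,\ell)/b^\ell$ have positive limits as $\ell\to\infty$;
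\item $Jw(\ell,0)/w(\ell,0)$ and $Jw(0,\ell)/w(0,\ell)$ have limits in $(-\varepsilon,0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case 1: $\rho_H\ge\rho_{\rm low}$ and $\sigma_V\le\sigma_-(\rho_H)$.}
For $a\in(\rho_H,1)$ put $b=\sigma_-(a)$ and $a'=\rho_-(b)$. Since $\sigma_-$ increases strictly on $[\rho_{\rm low},1]$ and $\sigma_-(1)\le1$, we have $\sigma_V<b<1$ and $a'<a$. We make one compensation step in the sense of~\cite{AWZ}:
\[
w=V(a,b)\,e_{a',b}-V(a',b)\,e_{a,b}.
\]
Here $V(a',b)=\varphi_V(b)<0$, so
\[
w=\bigl(V(a,b)-V(a',b)\bigr)e_{a',b}+|\varphi_V(b)|\,(e_{a,b}-e_{a',b}).
\]
Since $V$ increases strictly in its first argument, (ii) follows. By~\eqref{eq:residual}, $wL$ vanishes on $(S_2\cup S_4)\setminus\{0,1\}^2$, and $(wL)(\ell,0)/w(\ell,0)\to\varphi_H(a)<0$. The limits in (iii) are therefore $\varphi_H(a)/(1-a)$ and $0$. Because $\rho_H>\rho_{\min}$, we have $\varphi_H(\rho_H)=0$. So (iii) holds when $a$ is close to $\rho_H$.

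Now choose $\rho_H<a_1<a_0<a$. Put $b_1=\sigma_-(a_1)$ and take $b_0$ slightly larger than $\sigma_-(a_0)$, so that $b_1<b_0<b$ and $Q(a_0,b_0)<0$. Lemma~\ref{lem:comparison} applies to $R$ and to the function $w$ built from $a_1$ in place of $a$. This gives (i).

\emph{Case 2: $\sigma_V\ge\sigma_{\rm left}$ and $\rho_H\le\rho_-(\sigma_V)$.} This is symmetric to Case~1.

\emph{Case 3: neither of these holds.} We claim that $\sigma_-(a)<\sigma_V$ for all $a$ slightly larger than $\rho_H$. If $\rho_H\ge\rho_{\rm low}$, this follows by continuity, because Case~1 fails. If $\rho_H<\rho_{\rm low}$, the point $(\rho,\sigma)$ in~\eqref{eq:C} gives
\[
\sigma_V\ge\sigma\ge\sigma_-(\rho)\ge\sigma_-(\rho_H)>\sigma_-(a).
\]
Likewise $\rho_-(b)<\rho_H$ for all $b$ slightly larger than $\sigma_V$. In particular $\rho_H>\rho_{\min}$ and $\sigma_V>\sigma_{\min}$, so $\varphi_H(\rho_H)=\varphi_V(\sigma_V)=0$. Put
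\[
w=e_{a,\sigma_-(a)}+e_{\rho_-(b),b}.
\]
The first term dominates along the horizontal axis and the second along the vertical axis. Hence (ii) holds, and $wL\le0$ outside a finite set. The limits in (iii) are $\varphi_H(a)/(1-a)$ and $\varphi_V(b)/(1-b)$. They lie in $(-\varepsilon,0)$ when $(a,b)$ is close to $(\rho_H,\sigma_V)$.

Choose any $(\rho_H,\sigma_V)<(a_1,b_1)<(a_0,b_0)<(a,b)$. Lemma~\ref{lem:comparison}, applied to the function built from $(a_1,b_1)$, gives (i). In logarithmic coordinates, the segment from $(\rho_-(b_0),b_0)$ to $(1,1)$ lies in $\{Q\le0\}$ and crosses $\rho=a_0$ above $b_0$. Thus $\sigma_-(a_0)<b_0<\sigma_+(a_0)$, which means that $Q(a_0,b_0)<0$.
\end{proof}

The function $w$ in Case~3 is a small displacement of the two-term sum used in the experiments of~\cite{BG}.

\subsection{Approximation by geometric terms}

Fix $(a_1,b_1)<(a_0,b_0)$ in $U$ with $Q(a_0,b_0)<0$, and put $\omega(n)=a_0^{n_1}b_0^{n_2}$. Let $X$ be the Banach space of functions $u:S\to\mathbb R$ with $u/\omega\to0$ at infinity, with norm $\|u\|_X=\sup|u|/\omega$. The next proof adapts the duality and division argument that Malgrange~\cite{Mal} used for exponential solutions of differential equations.

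\begin{lemma}
\label{lem:density}
Suppose that $\pi(n)\le Ca_1^{n_1}b_1^{n_2}$. For every $\xi>0$ there is a sum of geometric terms $\tilde\pi\in X$ that agrees with a $\cQ$-sum on $S_4$ and satisfies $\|\tilde\pi-\pi\|_X\le\xi$. If $R$ is matched, $\tilde\pi$ can be taken to be a $\cQ$-sum.
\end{lemma}
\begin{proof}
By moving $(a_1,b_1)$ towards $(a_0,b_0)$, we may assume that $Q(a_1,b_1)<0$. Let $u$ be any function with $|u(n)|\le Ca_1^{n_1}b_1^{n_2}$ and
\begin{equation}
\label{eq:interior}
\sum_sq_s\bigl(u(n-s)-u(n)\bigr)=0,\qquad n\in S_4.
\end{equation}
We first show that $u$ lies in the closed span of the terms $\rho^{n_1}\sigma^{n_2}$ with $(\rho,\sigma)\in\cQ$ and $(\rho,\sigma)<(a_0,b_0)$.

A continuous functional on $X$ is given by a function $f$ with $\sum|f|\omega<\infty$. Suppose that it annihilates all these terms. Then $G(x,y)=\sum_nf(n)x^{n_1}y^{n_2}$ is holomorphic for $|x|<a_0$, $|y|<b_0$, and it vanishes at the points of $\cQ$ in this bidisc. Near the torus $|x|=a_1$, $|y|=b_1$ we have
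\[
|Q(x,y)+\gamma|\le Q(|x|,|y|)+\gamma<\gamma.
\]
So $Q\neq0$ there. By Rouch\'e's theorem, for $x$ in a thin annulus around $|x|=a_1$ the polynomial $y\mapsto yQ(x,y)$ has exactly one zero $Y(x)$ in $|y|<b_1$, counted with multiplicity. The function $Y$ is holomorphic, and $Y(x)=\sigma_-(x)$ for positive $x$. Hence $G(x,Y(x))$ vanishes on an interval, and therefore on the whole annulus.

The function $G/(xyQ)$ is holomorphic near the torus. We have just seen that for each $|x|=a_1$ it extends holomorphically to $|y|\le b_1$. So its Laurent series contains no negative powers of $y$. By symmetry it contains none of $x$. Consequently, on the torus,
\[
G(x,y)=Q(x,y)\sum_{n\in S_4}\psi(n)x^{n_1}y^{n_2},\qquad \sum_{n\in S_4}|\psi(n)|a_1^{n_1}b_1^{n_2}<\infty.
\]
Extend $\psi$ by zero. Comparing coefficients gives $f(n)=\sum_sq_s(\psi(n+s)-\psi(n))$. By absolute convergence and~\eqref{eq:interior},
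\[
\sum_{n\in S}f(n)u(n)=\sum_{n\in S_4}\psi(n)\sum_sq_s\bigl(u(n-s)-u(n)\bigr)=0.
\]
The Hahn--Banach theorem now proves the claim about $u$.

If $R$ is matched, then $u=\pi$ satisfies~\eqref{eq:interior} and we are done. In general $u(n)=\pi(n_1+1,n_2+1)$ satisfies~\eqref{eq:interior}. This gives a $\cQ$-sum in $X$ that differs from $\pi$ by at most $\xi\omega$ on $S_4$. The sequences $(\rho^\ell)_{\ell\ge1}$ with $0<\rho<a_0$ span a dense subspace of the sequences that are $o(a_0^\ell)$, because a power series that vanishes on an interval is zero. We can therefore reduce the error on $S_1$ to at most $\xi\omega$ by adding terms $\rho^{n_1}0^{n_2}$. The same is done on $S_2$, and a multiple of $0^{n_1}0^{n_2}$ corrects the origin.
\end{proof}

\subsection{Construction of the perturbed rates}

\begin{theorem}
\label{thm:construction}
Suppose that~\eqref{eq:C} holds, and let $\varepsilon>0$ and $M\ge0$. There is a solvable perturbation $\bar R$, differing from $R$ only in transitions within $\Lambda$, such that
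\[
\|\bar R-R\|\le\varepsilon,\qquad \sum_n(1+|n|)^M|\bar\pi(n)-\pi(n)|\le\varepsilon.
\]
If $R$ is matched, $\bar R$ can be taken to be an admissible axis perturbation.
\end{theorem}
\begin{proof}
\emph{Step 1: a ratio bound.} There is a constant $C_1$, depending only on $R$, such that $\pi(p(n))\le C_1\pi(n)$ for $n\in S_1\cup S_2$. To see this, take a step $(i,1)$ with $h_{i,1}>0$. By (A1) it can be followed by interior steps with sum $(1-i,-1)$, and we put the downward ones last. For large $\ell$ this is a path from $(\ell-1,0)$ to $(\ell,0)$ through the interior, whose rates do not depend on $\ell$. The balance equations along it bound $\pi(\ell,0)/\pi(\ell-1,0)$ from below. The vertical axis is treated in the same way. We also take $C_1>1/\min(\rho_{\min},\sigma_{\min})$.

\emph{Step 2: adding the tails.} Apply Lemma~\ref{lem:tails} with $\varepsilon/4$. Along the axes $w(p(n))/w(n)$ tends to $1/a$ or $1/b$, and these lie in $(1,C_1)$. Off the axes $Jw(n)=0$ for $n\ne(1,1)$. Hence for all but finitely many $n\in\Lambda\setminus\{0\}$, the values $w(n)$ and $w(p(n))$ are positive,
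\[
|Jw(n)|\le\tfrac\varepsilon4\min\{w(n),w(p(n))\},
\]
and $w(p(n))\le C_1w(n)$ if $n$ is on an axis. Put $u=\pi+tw$, so that $Ju=tJw$. At the finitely many remaining states we use $\pi>0$. For all small $t>0$ we obtain $u>0$ on $\Lambda$ and
\begin{align*}
|Ju(n)|&\le\tfrac\varepsilon4\min\{u(n),u(p(n))\}, && n\in\Lambda\setminus\{0\},\\
u(p(n))&\le3C_1u(n), && n\in S_1\cup S_2.
\end{align*}
Since $(a_0,b_0)<(a,b)$, there is a constant $c>0$, depending on $t$, with $u\ge c\,\omega$ on $\Lambda$.

\emph{Step 3: passing to a finite sum.} Put $\bar u=\tilde\pi+tw$, with $\tilde\pi$ from Lemma~\ref{lem:density}. Then $|\bar u-u|\le\xi\omega$. Summing a geometric series gives $|J\bar u(n)-Ju(n)|\le C_2\xi\omega(n)$, with $C_2$ independent of $\xi$. Also $\omega(n)\le\omega(p(n))$. So for small $\xi$ we have $|\bar u-u|\le u/2$ on $\Lambda$ and
\begin{equation}
\label{eq:relative}
\begin{aligned}
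|J\bar u(n)|&\le\varepsilon\min\{\bar u(n),\bar u(p(n))\}, &\quad& n\in\Lambda\setminus\{0\},\\
\bar u(p(n))&\le9C_1\bar u(n), && n\in S_1\cup S_2.
\end{aligned}
\end{equation}
Moreover $\bar uL=0$ outside $\Lambda$, because $\bar u$ agrees with a $\cQ$-sum on $S_4$.

We check that $\bar u\ge0$. We know that $\bar u>0$ on $\Lambda$, and that $\bar u/\omega\ge\tilde\pi/\omega\to0$ on $S_4$. If $\bar u$ were negative somewhere, $\bar u/\omega$ would attain a minimum $-c'<0$ at some $n\notin\Lambda$. Then
\[
0=\sum_sq_s\bigl(\bar u(n-s)-\bar u(n)\bigr)\ge-c'\omega(n)Q(a_0,b_0)>0,
\]
which is impossible. Let $\bar\pi$ be $\bar u$ normalized to have mass one. It also satisfies~\eqref{eq:relative}. The required bound on $\bar\pi-\pi$ holds if first $t$ and then $\xi$ are taken small enough.

\emph{Step 4: the rates.} For $n\in\Lambda\setminus\{0\}$, increase the rate from $n$ to $p(n)$ by $(J\bar\pi(n))^+/\bar\pi(n)$. Increase the rate from $p(n)$ to $n$ by $(J\bar\pi(n))^-/\bar\pi(p(n))$. By~\eqref{eq:relative} these changes are at most $\varepsilon$. They create an additional net flow $J\bar\pi(n)$ from $n$ to $p(n)$, so
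\[
(\bar\pi\bar L)(n)=(\bar\pi L)(n)-J\bar\pi(n)+\sum_{n':\,p(n')=n}J\bar\pi(n')=0.
\]
The equations outside $\Lambda$ are unaffected, and the equation at the origin follows because $\bar\pi\bar L$ sums to zero. No rate has decreased, so $\bar R$ is irreducible.

If $R$ is matched, then $\bar\pi$ is a $\cQ$-sum and $J\bar\pi$ vanishes off the axes. The same net flows are produced by
\[
\bar h_{1,0}=h_{1,0}+\varepsilon,\qquad
\bar h_{-1,0}(\ell)=h_{-1,0}+\frac{J\bar\pi(\ell,0)+\varepsilon\bar\pi(\ell-1,0)}{\bar\pi(\ell,0)},
\]
together with the corresponding vertical rates. By~\eqref{eq:relative} the fraction lies in $[0,(1+9C_1)\varepsilon]$. So this perturbation is admissible and irreducible. As $C_1$ does not depend on $\varepsilon$, it remains to replace $\varepsilon$ by $\varepsilon/(1+9C_1)$.
\end{proof}

\section{Lower bounds on the perturbation}
\label{sec:lower}

\subsection{Necessity of the condition}

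\begin{lemma}
\label{lem:barrier}
If~\eqref{eq:C} fails, then $A$ contains a point $(a,b)$ with $\rho_H<a<1$ and $\sigma_V<b<1$. This point is not an endpoint of $A$, and
\[
H(a,b)=\varphi_H(a)<0,\qquad V(a,b)=\varphi_V(b)<0.
\]
\end{lemma}
\begin{proof}
Take $(\rho,\sigma)\in A\cap U$. If it is not of the required kind, we may assume by symmetry that $\rho\le\rho_H$. The lowest point of $\cQ$ does not satisfy~\eqref{eq:C}, so $\rho_H<\rho_{\rm low}$. Neither does $(\rho_H,\sigma_-(\rho_H))$, so $\sigma_V<\sigma_-(\rho_H)\le\sigma<1$. Take $a$ slightly larger than $\rho_H$ and $b=\sigma_-(a)$. The last assertions follow from the definitions of $A$, $\rho_H$ and $\sigma_V$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under (A1)--(A3), the following statements are equivalent.
\begin{enumerate}[(a)]
\item Condition~\eqref{eq:C} holds.
\item For every $\varepsilon>0$ there is a solvable perturbation with $\|\bar R-R\|\le\varepsilon$.
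\item The domain of convergence of $\sum_n\pi(n)x^{n_1}y^{n_2}$ is a bidisc $\{|x|<x_0,\ |y|<y_0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:construction} shows that (a) implies (b).

\emph{(b) implies (a).} Suppose that~\eqref{eq:C} fails, and take $(a,b)$ from Lemma~\ref{lem:barrier}. Move a little along $A$ in either direction, and then slightly upwards. This gives points $(a',b')$ and $(a'',b'')$, with $a'<a$ and $b''<b$, at which $Q$, $H$ and $V$ are all negative.

Let $e$ be $e_{a',b'}$ or $e_{a'',b''}$. By~\eqref{eq:residual}, $(eL)/e$ is negative and bounded away from zero outside $\{0,1\}^2$. The ratios of $e$ at neighboring states are bounded. So if $\|\bar R-R\|\le\varepsilon$ with $\varepsilon$ small, then $e\bar L\le0$ outside $\{0,1\}^2$. Suppose that such an $\bar R$ is solvable. Lemma~\ref{lem:comparison} gives
\[
\bar\pi(n)\le C\min\{(a')^{n_1}(b')^{n_2},\ (a'')^{n_1}(b'')^{n_2}\}.
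\]
Each term of $\bar\pi$ is a finite linear combination of translates of $\bar\pi$. Indeed, take a polynomial that equals $1$ at $(\rho_k,\sigma_k)$ and $0$ at the other points, and substitute the two shift operators into it. Each term therefore obeys the same bound with another constant. Hence $\rho_k\le a'$ and $\sigma_k\le b''$ for all $k$. With $\zeta=\max(a'/a,b''/b)<1$, this gives
\begin{equation}
\label{eq:toofast}
f(n):=\bar\pi(n)a^{-n_1}b^{-n_2}\le C\zeta^{|n|}.
\end{equation}

We show that $\bar\pi$ cannot decay this fast. Since $Q(a,b)=0$, the numbers $\nu_{i,j}=q_{i,j}a^{-i}b^{-j}/\gamma$ form a probability distribution. Both coordinates of its mean are positive, because both partial derivatives of $Q$ are negative at $(a,b)$. Let $q_{\min}$ be the smallest positive interior rate. For $\varepsilon<q_{\min}$, the balance equations of $\bar R$ give
\begin{equation}
\label{eq:tilt}
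f(n)\ge\theta\sum_s\nu_sf(n-s),\quad n\in S\setminus\Lambda,\qquad
\theta=\frac{(1-\varepsilon/q_{\min})\gamma}{\gamma+8\varepsilon}.
\end{equation}
Let $(Z_t)$ be the discrete-time walk with step distribution $\nu$. By the strong law of large numbers, there are a starting point $z$ and a constant $c>0$ such that, for large $t$, the event
\[
\{Z_0,\dots,Z_t\in S\setminus\Lambda,\ |Z_t|\ge ct\}
\]
has probability at least $1/4$. Iterating~\eqref{eq:tilt} $t$ times and using~\eqref{eq:toofast}, we find
\[
\tfrac14\theta^tf(z)\le\sum_{|n|\ge ct}f(n)\le C'(1+t)\zeta^{ct}.
\]
Thus $\theta\le\zeta^c$. But $\zeta$ and $c$ do not depend on $\varepsilon$, while $\theta\to1$ as $\varepsilon\to0$. So (b) fails.

\emph{(a) is equivalent to (c).} Let $D$ be the interior of the set of $(\rho,\sigma)\in(0,\infty)^2$ for which $\sum_n\pi(n)\rho^{-n_1}\sigma^{-n_2}<\infty$. Statement (c) says that $D$ is an open quadrant. We use the description of $D$ in~\cite[Lemma~2]{KM1} and~\cite[Theorem~3.1]{KM2}, which is written there in the coordinates $(-\log\rho,-\log\sigma)$. By~\eqref{eq:vieta}, the two extreme points that it involves are $(\rho_H,\sigma_+(\rho_H))$ and $(\rho_+(\sigma_V),\sigma_V)$. The result states that
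\[
D=\{P:\ P>T\text{ and }P>P'\text{ for some }P'\text{ with }Q(P')<0\},
\]
where exactly one of the following cases applies:
\[
T=\begin{cases}
(\rho_H,\sigma_V),&\rho_+(\sigma_V)>\rho_H\text{ and }\sigma_+(\rho_H)>\sigma_V,\\
(\rho_H,\sigma_-(\rho_H)),&\rho_+(\sigma_V)\le\rho_H,\\
(\rho_-(\sigma_V),\sigma_V),&\sigma_+(\rho_H)\le\sigma_V.
\end{cases}
\]
Since $T\ge(\rho_{\min},\sigma_{\min})$, the infima of the two coordinates over $D$ are the coordinates of $T$. So $D$ is a quadrant exactly when $D=\{P>T\}$. By compactness, this happens exactly when some point of $\cQ$ is $\le T$. In the first case that is condition~\eqref{eq:C}. In the other two cases $T\in\cQ$, and~\eqref{eq:C} holds as well, with the point $(\rho_+(\sigma_V),\sigma_V)$ or $(\rho_H,\sigma_+(\rho_H))$.
\end{proof}

The proof that (b) implies (a) also works when $c_k,\rho_k,\sigma_k$ are complex, with $|\rho_k|$ and $|\sigma_k|$ in place of $\rho_k$ and $\sigma_k$. Allowing complex terms therefore does not change the theorem.

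\subsection{The smallest perturbation along the axes}

From here on $R$ is matched. Let $R^\circ$ be a matched homogeneous walk with the same interior rates and with non-negative rates $h^\circ_{\pm1,0}$, $v^\circ_{0,\pm1}$ along the axes. Its function $\varphi_H$ is
\begin{equation}
\label{eq:circ}
\varphi_H^\circ(\rho)=\varphi_H(\rho)+(1-\rho)\left(\frac{h^\circ_{1,0}-h_{1,0}}{\rho}+h_{-1,0}-h^\circ_{-1,0}\right),
\end{equation}
and $\varphi^\circ_V$ is similar. In the next lemma $R^\circ$ need not be ergodic.

\begin{lemma}
\label{lem:dominant}
Let $\bar R$ be an axis perturbation that is solvable or admissible. Suppose that, for all $\ell$,
\[
\bar h_{1,0}(\ell)\le h^\circ_{1,0},\quad \bar h_{-1,0}(\ell)\ge h^\circ_{-1,0},\quad
\bar v_{0,1}(\ell)\le v^\circ_{0,1},\quad \bar v_{0,-1}(\ell)\ge v^\circ_{0,-1}.
\]
Then there is a point $(\rho,\sigma)\in\cQ\cap U$ such that
\[
\bigl(\rho=\rho_{\min}\text{ or }\varphi^\circ_H(\rho)\ge0\bigr)\quad\text{and}\quad
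\bigl(\sigma=\sigma_{\min}\text{ or }\varphi^\circ_V(\sigma)\ge0\bigr).
\]
\end{lemma}
\begin{proof}
The measure $\bar\pi$ satisfies~\eqref{eq:interior}, and distinct geometric terms are linearly independent. So the polynomial $\rho\sigma Q(\rho,\sigma)$ vanishes at every $(\rho_k,\sigma_k)$. By (A1) it is positive when exactly one coordinate is zero. Hence, apart from a possible term supported at the origin, $\bar\pi$ is a $\cQ$-sum over a non-empty set $\Gamma$. Let $\rho_*$ and $\sigma_*$ be the largest first and second coordinates in $\Gamma$.

We claim that
\begin{equation}
\label{eq:claim}
(\rho_*,\sigma_+(\rho_*))\notin\Gamma\ \Longrightarrow\ \varphi^\circ_H(\rho_*)\ge0.
\end{equation}
Summing $\bar\pi\bar L=0$ over the states $(k,0)$ with $k\ge\ell$ gives
\begin{align*}
\sum_{k\ge\ell}(\bar\pi L)(k,0)
&=\bar\pi(\ell,0)\bigl(\bar h_{-1,0}(\ell)-h_{-1,0}\bigr)-\bar\pi(\ell-1,0)\bigl(\bar h_{1,0}(\ell-1)-h_{1,0}\bigr)\\
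&\ge\bar\pi(\ell,0)\bigl(h^\circ_{-1,0}-h_{-1,0}\bigr)-\bar\pi(\ell-1,0)\bigl(h^\circ_{1,0}-h_{1,0}\bigr).
\end{align*}
Under the hypothesis of~\eqref{eq:claim}, the only point of $\Gamma$ above $\rho_*$ is $(\rho_*,\sigma_-(\rho_*))$. Thus $\bar\pi(\ell,0)\sim c\rho_*^\ell$ with $c>0$. Divide by $\bar\pi(\ell,0)$ and let $\ell\to\infty$. By~\eqref{eq:residual} the left side tends to $\varphi_H(\rho_*)/(1-\rho_*)$, and~\eqref{eq:circ} gives the claim. In the same way, $(\rho_+(\sigma_*),\sigma_*)\notin\Gamma$ implies $\varphi^\circ_V(\sigma_*)\ge0$.

If neither of these two points is in $\Gamma$, then every point of $\Gamma$ has the required property, by Lemma~\ref{lem:convex}(i). Otherwise we may assume by symmetry that $P=(\rho_*,\sigma_+(\rho_*))\in\Gamma$. Let $(N_1,N_2)$ be the gradient of $Q$ at $P$ in logarithmic coordinates. Then $N_2\ge0$. By strict convexity,
\[
N_1\log\frac{\rho}{\rho_*}+N_2\log\frac{\sigma}{\sigma_+(\rho_*)}<0,\qquad (\rho,\sigma)\in\cQ\setminus\{P\}.
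\]
Since $P\in U$, the choice $(\rho,\sigma)=(1,1)$ shows that $N_1<0$. It follows that every other point of $\cQ$ with $\rho\le\rho_*$ lies strictly lower than $P$.

Therefore $\sigma_*=\sigma_+(\rho_*)$, the point $P$ is the only point of $\Gamma$ at this height, and $\sigma_{\rm left}\le\sigma_*$. As $N_1<0$, we have $P\neq(\rho_+(\sigma_*),\sigma_*)$. So $\varphi^\circ_V(\sigma_*)\ge0$. By Lemma~\ref{lem:convex}(i), the leftmost point $(\rho_{\min},\sigma_{\rm left})$ has the required property.
\end{proof}

For $\rho\in(\rho_{\min},1)$ put $d_H(\rho)=-\varphi_H(\rho)/(1-\rho)$ and
\[
\delta_H(\rho)=\max\left\{0,\ \frac{\rho\,d_H(\rho)}{1+\rho},\ \rho\bigl(d_H(\rho)-h_{-1,0}\bigr)\right\}.
\]
By~\eqref{eq:circ}, this is the least $\delta\ge0$ for which the rates
\begin{equation}
\label{eq:corner}
h^\circ_{1,0}=h_{1,0}+\delta,\qquad h^\circ_{-1,0}=(h_{-1,0}-\delta)^+
\end{equation}
give $\varphi^\circ_H(\rho)\ge0$. Put $\delta_H(\rho_{\min})=0$, and define $\delta_V(\sigma)$ symmetrically. Both functions are non-decreasing, by Lemma~\ref{lem:convex}(i).

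\begin{theorem}
\label{thm:distance}
If $R$ satisfies (A1)--(A3) and is matched, then
\[
\Delta(R)=\inf_{(\rho,\sigma)\in A\cap U}\max\{\delta_H(\rho),\delta_V(\sigma)\}.
\]
\end{theorem}
\begin{proof}
By monotonicity, the infimum does not change if it is taken over $\cQ\cap U$. Let $\bar R$ be a solvable axis perturbation and put $\delta=\|\bar R-R\|$. Apply Lemma~\ref{lem:dominant} with the rates~\eqref{eq:corner} and their vertical counterparts. It gives a point of $\cQ\cap U$ with $\delta_H(\rho)\le\delta$ and $\delta_V(\sigma)\le\delta$. This proves the lower bound.

For the upper bound, fix $(\rho,\sigma)\in A\cap U$ and $\tau>0$. We define a matched homogeneous walk $R^\circ$. If $\delta_H(\rho)=0$, leave the horizontal rates unchanged. Then~\eqref{eq:drifth} holds and $\rho\le\rho_H$. If $\delta_H(\rho)>0$, put
\[
h^\circ_{1,0}=h_{1,0}+\delta_H(\rho)+\rho\tau,\qquad h^\circ_{-1,0}=(h_{-1,0}-\delta_H(\rho))^++\tau.
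\]
Then $\varphi^\circ_H(\rho)=0$, since the terms with $\tau$ cancel in~\eqref{eq:circ}. By Lemma~\ref{lem:convex}, $R^\circ$ satisfies~\eqref{eq:drifth} and $\rho^\circ_H=\rho$. Treat the vertical axis in the same way.

Every positive rate of $R$ is still positive, so $R^\circ$ is irreducible. It satisfies the drift conditions, and hence (A1)--(A3). It also satisfies~\eqref{eq:C}, with the point $(\rho,\sigma)$. By Theorem~\ref{thm:construction} there are solvable axis perturbations arbitrarily close to $R^\circ$. Thus
\[
\Delta(R)\le\|R^\circ-R\|\le\max\{\delta_H(\rho),\delta_V(\sigma)\}+\tau,
\]
and we let $\tau\downarrow0$.
\end{proof}

Call $R$ \emph{symmetric} if its rates are invariant under exchange of the coordinates. Then $A$ meets the diagonal in one point $(\rho_0,\rho_0)$. This point is not an endpoint of $A$, and $\rho_0<1$ because no point of $A\cap U$ is $<$ it.

\begin{corollary}
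\label{cor:symmetric}
Let $R$ satisfy (A1)--(A3) and be matched.
\begin{enumerate}[(i)]
\item If $\delta_H(\rho)=\delta_V(\sigma)=\delta$ at a point of $A\cap U$, then $\Delta(R)=\delta$. If $\delta>0$, the infimum is attained by a homogeneous walk with stationary distribution $(1-\rho)(1-\sigma)\rho^{n_1}\sigma^{n_2}$.
\item If $R$ is symmetric, then $\Delta(R)=\delta_H(\rho_0)$. Hence $\Delta(R)=0$ if $H(\rho_0,\rho_0)\ge0$. Otherwise $\Delta(R)>0$, and a product-form walk is a closest solvable axis perturbation.
\end{enumerate}
\end{corollary}
\begin{proof}
Every point of $A$ has first coordinate at least $\rho$ or second coordinate at least $\sigma$. So $\Delta(R)=\delta$ by monotonicity. If $\delta>0$, the rates~\eqref{eq:corner} and their vertical counterparts make $H$ and $V$ vanish at $(\rho,\sigma)$. The product form is then invariant, by~\eqref{eq:residual}. It is positive everywhere, so all communicating classes are closed. States joined by a transition of $R$ are still joined in at least one direction, so there is only one class. This proves (i), and (ii) is a special case.
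\end{proof}

\section{Error bounds on the stationary performance}
\label{sec:error}

As in~\cite{BG}, suppose that the bias terms are bounded by polynomials $B_1(\ell)$ and $B_2(\ell)$ on the axes and by a constant $B_3$ at the origin. We regard these as fixed, with $B_3>0$ and $B_1(\ell),B_2(\ell)>0$ for $\ell\ge1$. For an admissible perturbation put $x_h=|\bar h_{1,0}-h_{1,0}|$ and $x_v=|\bar v_{0,1}-v_{0,1}|$. The bound on $|\bar{\mathcal F}-\mathcal F|$ in~\cite[Theorem~4.2]{BG} is a closed-form evaluation of
\begin{align*}
g(\bar R)={}&\sum_{\ell\ge1}\bar\pi(\ell,0)B_1(\ell)\bigl(x_h+\bar h_{-1,0}(\ell)-h_{-1,0}\bigr)\\
&+\sum_{\ell\ge1}\bar\pi(0,\ell)B_2(\ell)\bigl(x_v+\bar v_{0,-1}(\ell)-v_{0,-1}\bigr)+\bar\pi(0,0)B_3(x_h+x_v).
\end{align*}
This expression gives little weight to remote states. Nevertheless, it is subject to the same obstruction as the supremum norm.

\begin{theorem}
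\label{thm:error}
Let $R$ satisfy (A1)--(A3) and be matched. The infimum of $g(\bar R)$ over all admissible perturbations is zero if and only if~\eqref{eq:C} holds.
\end{theorem}
\begin{proof}
Suppose that~\eqref{eq:C} holds. Apply Theorem~\ref{thm:construction} with $M$ equal to the larger of the degrees of $B_1$ and $B_2$. All moments of $\pi$ are finite by Lemma~\ref{lem:tails}(i), so $g(\bar R)=O(\varepsilon)$.

Conversely, suppose that $g(\bar R)\to0$ along a sequence of admissible perturbations. Let $\beta$ be the value of $g(\bar R)$ when $B_1,B_2,B_3$ are replaced by $1$. Since $B_1,B_2,B_3$ are bounded away from zero, $\beta\to0$. Write $z_k=\bar\pi(S_k)$. By~\eqref{eq:sign},
\begin{equation}
\label{eq:beta}
\beta\ge(z_1+z_3)x_h+(z_2+z_3)x_v.
\end{equation}
The measure $\bar\pi$ is invariant and has a finite mean, so the average drift of $\bar R$ under it is zero. Comparing with the drift of $R$ gives
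\begin{equation}
\label{eq:meandrift}
\|z_1m^h+z_2m^v+z_3m^r+z_4m\|_1\le\beta.
\end{equation}

Suppose that $z_1+z_3\to0$ along a subsequence. Passing to a further subsequence, we get $z_2m^v+z_4m=0$ in the limit, with $z_2+z_4=1$. Since $m\ne0$, we have $z_2>0$. Since $m_1^v>0$, it follows that $m_1<0$ and that $m$ is parallel to $m^v$. This contradicts~\eqref{eq:driftv}. So $z_1+z_3$ stays away from zero, and so does $z_2+z_3$. By~\eqref{eq:beta}, $x_h\to0$ and $x_v\to0$.

Let $R^\circ$ have the rates
\begin{equation}
\label{eq:onesided}
h^\circ_{1,0}=h_{1,0}+x_h,\quad h^\circ_{-1,0}=h_{-1,0},\quad v^\circ_{0,1}=v_{0,1}+x_v,\quad v^\circ_{0,-1}=v_{0,-1}.
\end{equation}
By~\eqref{eq:sign}, Lemma~\ref{lem:dominant} applies and gives a point $(\rho,\sigma)\in\cQ\cap U$. If~\eqref{eq:C} fails, take $(a,b)\in A$ from Lemma~\ref{lem:barrier}. Far enough along the sequence, $\varphi^\circ_H(a)<0$ and $\varphi^\circ_V(b)<0$. Lemma~\ref{lem:convex}(i) then forces $(\rho,\sigma)<(a,b)$, which is impossible.
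\end{proof}

\section{Example: random walk with joint departures}
\label{sec:example}

We return to the example of~\cite{BG}. Each of two queues receives jobs at rate $\lambda$. If both are non-empty, one job leaves each of them simultaneously at rate $\mu$. If only one is non-empty, it serves at rate $\mu^*$. The walk is symmetric and matched. It satisfies (A1)--(A3) when $0<\lambda<\mu$ and $\mu^*>0$. The equation $Q(\rho_0,\rho_0)=0$ reduces to $\mu\rho_0(1+\rho_0)=2\lambda$, so
\[
\rho_0=\frac{-\mu+\sqrt{\mu^2+8\lambda\mu}}{2\mu}.
\]

The homogeneous perturbation of~\cite{GBO} replaces $\mu^*$ by $\mu/2$ and has the stationary distribution $(1-\rho_0)^2\rho_0^{|n|}$. If all bias terms are bounded by one constant $B$, the Markov reward approach gives it the error bound
\[
g_0=2B\rho_0(1-\rho_0)\,|\mu^*-\mu/2|.
\]

\begin{theorem}
\label{thm:joint}
For the walk with joint departures, with $0<\lambda<\mu$ and $\mu^*>0$,
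\[
\Delta(R)=\frac{\rho_0}{1+\rho_0}\left(\mu^*-\frac\mu2\right)^+.
\]
Condition~\eqref{eq:C} holds if and only if $\mu^*\le\mu/2$, and in that case $\inf g(\bar R)=0$. If $\mu/2<\mu^*\le\mu$ and $B_1=B_2=B_3=B$, then $g(\bar R)>g_0/6$ for every admissible perturbation.
\end{theorem}
\begin{proof}
Here $H(\rho,\sigma)=\mu\rho\sigma+\lambda(\rho^{-1}-1)+\mu^*(\rho-1)-\lambda$. Put $d=\mu^*-\mu/2$. Substituting $\lambda=\mu\rho_0(1+\rho_0)/2$ gives $H(\rho_0,\rho_0)=-(1-\rho_0)d$. Thus $d_H(\rho_0)=d<h_{-1,0}$, and Corollary~\ref{cor:symmetric} gives $\Delta(R)$.

If $d\le0$, then $\rho_0\le\rho_H=\sigma_V$, so~\eqref{eq:C} holds and Theorem~\ref{thm:error} applies. If $d>0$, then $(\rho_H,\sigma_V)<(\rho_0,\rho_0)\in A$, so~\eqref{eq:C} fails.

For the last assertion, write $g(\bar R)=B\beta$ and apply Lemma~\ref{lem:dominant} with the rates~\eqref{eq:onesided}. The resulting point has a coordinate that is at least $\rho_0$, say the first. Then $\varphi^\circ_H(\rho_0)\ge0$ by Lemma~\ref{lem:convex}(i). By~\eqref{eq:circ} this means that $x_h\ge\rho_0d$. Inequality~\eqref{eq:meandrift} reads
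\[
|\lambda-\mu z_4-\mu^*z_1|+|\lambda-\mu z_4-\mu^*z_2|\le\beta.
\]
Hence $z_4\le(\lambda+\beta)/\mu$ and $|z_1-z_2|\le\beta/\mu^*$. Together with~\eqref{eq:beta}, this gives
\[
\beta\ge\rho_0d\,(z_1+z_3)\ge\frac{\rho_0d}{2}\left(1-\frac\lambda\mu-\frac\beta\mu-\frac\beta{\mu^*}\right).
\]
Since $\mu^*\le\mu$, both $d/\mu$ and $d/\mu^*$ are at most $1/2$. So $3\beta\ge\rho_0d(1-\lambda/\mu)$. Finally, $1-\lambda/\mu=(1-\rho_0)(2+\rho_0)/2>1-\rho_0$.
\end{proof}

Take $\lambda=0.2$ and $\mu=0.6$ as in~\cite{BG}, so that $\rho_0\approx0.4574$. For $\mu^*=0.3\mu$, both the perturbation and the error bound can be made as small as desired. For $\mu^*=0.7\mu$ we get $\Delta(R)\approx0.0377$. A closest solvable axis perturbation is the product-form walk whose rates along the axes are about $0.2377$ away from the origin and $0.3823$ towards it.

\section{Discussion}
\label{sec:discussion}

The generating function of a solvable walk converges on a bidisc. Under (A1)--(A3), this elementary property turns out to describe all homogeneous walks that are uniform limits of solvable ones. For matched walks we have also found the exact distance to the solvable axis perturbations, and we have shown that the same property decides whether the explicit bound of~\cite{BG} can be driven to zero.

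The obstruction comes from the tails. In Section~\ref{sec:lower} the rates at remote states are constrained by the supremum norm, and in Section~\ref{sec:error} by the sign condition~\eqref{eq:sign}. Our lower bounds say nothing about Markov reward bounds that drop~\eqref{eq:sign} and allow large changes far from the origin.

Lemma~\ref{lem:density} is proved by duality, so we obtain no estimate of the number of terms needed for $\|\bar R-R\|\le\varepsilon$. It would be interesting to know how this number grows as $R$ approaches the boundary of condition~\eqref{eq:C}. We also leave open the case of zero drift, and whether a polydisc condition plays the same role in higher dimensions.

\end{document}
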